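# A Note on the Radius of Existence for ℓ⁰ Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the distance from a bounded operator on $\ell^2$ to the operators for which $\ell^0$-penalized least squares has no minimizer for some data. It equals a lower restricted isometry constant at infinity. It is positive exactly when the Gram matrix is the sum of a coercive operator and a matrix whose entries tend to zero, and such operators form an open dense set. For operators of rank at least two, the sufficient condition of Ito and Kunisch is shown to be equivalent to existence for all data in every orthonormal basis.

## 1 Introduction

A penalty that counts nonzero coefficients gives no control of their size, and in infinite dimensions a least squares functional with this penalty need not attain its infimum. Ito and Kunisch [1] proved that it does if the operator has closed range and a finite-dimensional nullspace. This hypothesis excludes unions of two bases as well as measurements that omit infinitely many frequencies. It also has two features which existence itself lacks: it survives small perturbations of the operator, and it does not depend on the basis in which coefficients are counted. We ask how far it can be weakened if one of these features is to be kept.

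For changes of basis it cannot be weakened, apart from operators of rank at most one. For perturbations it can be weakened so much that it holds on a dense set. The hypothesis says that the Gram matrix is coercive up to a compact operator. The exact condition for stable existence is obtained on replacing "compact" by "with entries tending to zero", and the best coercivity constant determines the size of the admissible perturbations. The main step is to pass from spectral bounds on small submatrices to a global bound.

## 2 The Radius of Existence and Applications

Let $\mathcal L$ denote the bounded operators on the real space $\ell^2$, with norm $|\cdot|$ and standard basis $\{e_j\}$. For $A\in\mathcal L$, $b\in\ell^2$ and $\beta>0$ consider

$$\min_{x\in\ell^2}\ G(x)=\tfrac12|Ax-b|^2+\beta|x|_0, \tag{P}$$

where $|x|_0$ is the number of nonzero entries of $x$. We call $A$ *solvable* if (P) has a minimizer for all $b$ and $\beta$. The *radius of existence* is

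$$r(A)=\inf\{\|B-A\|: B\in\mathcal L\text{ is not solvable}\}.$$

Finite matrices are always solvable [2]. By [1, Example 2.1], $A$ is solvable if

$$\dim N(A)<\infty\quad\text{and}\quad R(A)\text{ is closed}. \tag{F}$$

Lorenz [3, Sect. 5] showed existence in a singular basis, and nonexistence when the directions of the columns are dense. Our counterexamples use his mechanism. The related existence problem for best $k$-term approximations is studied for structured systems in [4, 5]. Radius theorems for other properties are classical in optimization [6], and restricted isometry constants [7] were applied to approximation with frames in [8]. We know of no earlier determination of $r(A)$ or of a converse to the result in [1].

A vector is *$k$-sparse* if $|x|_0\le k$. Put $\Sigma_k(A)=\{Ax:|x|_0\le k\}$ and

$$\gamma_k(A)=\lim_{N\to\infty}\inf\{|Ax|:\ |x|=1,\ |x|_0\le k,\ x_1=\dots=x_N=0\},\qquad \gamma(A)=\inf_k\gamma_k(A).$$

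The infimum increases with $N$, and $|\gamma_k(A)-\gamma_k(B)|\le\|A-B\|$.

As in coarse geometry [9, 10], a matrix $M$ is a *ghost* if $M_{ij}\to0$ as $i+j\to\infty$. We write $M\equiv M'$ if $M-M'$ is a ghost. If $L\in\mathcal L$ and $|Le_j|\to0$, then $L$ and $L^*$ are ghosts. In particular compact operators are ghosts. For a $k$-sparse unit vector supported beyond $N$ we have $|(Mx,x)|\le k\sup_{i,j>N}|M_{ij}|$. Therefore

$$\gamma_k(A)\ \text{ depends only on the class of } A^*A \text{ modulo ghosts}. \tag{1}$$

Let $m_e(A)^2$ and $\|A\|_e^2$ be the least and greatest points of the essential spectrum of $A^*A$. Up to a compact operator, $A^*A$ lies between these two multiples of $I$. Hence

$$m_e(A)\le\gamma(A)\le\|A\|_e. \tag{2}$$

Condition (F) is equivalent to $m_e(A)>0$, and compactness of $A$ to $\|A\|_e=0$.

**Theorem 2.1** (Radius of existence) *For every $A\in\mathcal L$,*

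$$r(A)=\gamma(A)=\max\{\alpha\ge0:\ A^*A\equiv C\ \text{ for some self-adjoint } C\in\mathcal L \text{ with } C\ge\alpha^2I\}.$$

*Moreover, $A+K$ is solvable for every compact $K$ if and only if $\gamma_k(A)>0$ for all $k$.*

The proof uses three lemmas. Case (a) of the first adapts the recession argument of [1].

**Lemma 2.1** *Suppose that*

(a) *$\gamma_k(A)>0$ for all $k$, or*

(b) *each column of $A$ is orthogonal to all but finitely many columns.*

*Then for all $b$ and $\beta$ the set of minimizers of (P) is nonempty and finite.*

*Proof* Call a finite set $S\subset\mathbb N$ independent if the columns $Ae_i$, $i\in S$, are linearly independent. For such $S$ let $x_S$ be the unique minimizer of $|Ax-b|$ among vectors supported in $S$, and put
$$g(S)=\tfrac12|Ax_S-b|^2+\beta\,\#S\ \ge\ G(x_S).$$
The support of a finitely supported $x$ contains an independent set $S$ whose columns have the same span. Then $g(S)\le G(x)$, with equality only if $x=x_S$. Thus $\mu:=\inf G=\inf g$, and it suffices to exclude a sequence of distinct independent sets with $g(S_n)\to\mu$.

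For such a sequence $\#S_n\le k$ for some $k$. After passing to a subsequence, $S_n$ is the disjoint union of a fixed independent set $S_*$ and a nonempty set $S_n'$ with $\min S_n'\to\infty$. Write accordingly $x_{S_n}=u_n+v_n$, and note that $|A(u_n+v_n)|\le|b|$. We claim that $\{u_n\}$ is bounded and $Av_n\rightharpoonup0$.

In case (a), suppose that $t_n=|u_n+v_n|\to\infty$ along a subsequence. We may assume that $u_n/t_n\to u$. Since $v_n/t_n\rightharpoonup0$, we get $Au=0$, and so $u=0$ by independence of $S_*$. Then $|v_n|/t_n\to1$ and $Av_n/t_n\to0$, contrary to $\gamma_k(A)>0$. Hence $u_n$ and $v_n$ are bounded, and $v_n\rightharpoonup 0$.

In case (b), $Av_n$ is orthogonal to any fixed column for large $n$. In particular it is eventually orthogonal to $Au_n$, so both are bounded. The claim follows from the independence of $S_*$ and the fact that $Av_n$ lies in the span of the columns.

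If $u$ is an accumulation point of $\{u_n\}$, weak lower semicontinuity of the norm gives $G(u)\le\mu-\beta$. This is impossible. □

**Lemma 2.2** *If $b\in\overline{\Sigma_k(A)}\setminus\Sigma_k(A)$, then (P) has no minimizer for all sufficiently small $\beta$.*

*Proof* Let $j$ be the least integer with $b\in\overline{\Sigma_j(A)}$. Then $1\le j\le k$ and $d=\operatorname{dist}(b,\Sigma_{j-1}(A))>0$. Clearly $\inf G\le\beta j$. If $\beta j<d^2/2$, then $G(x)>\beta j$ in each of the cases $|x|_0<j$, $|x|_0=j$ and $|x|_0>j$. □

The next lemma is the central step. Its limit matrices come from [9, 10], and the final patching follows the use of quasicentral approximate units in [11].

**Lemma 2.3** (Local-to-global bounds) *Let $T$ be a real symmetric infinite matrix, each of whose rows tends to zero. Suppose that for all $k$ and $\epsilon>0$ there is $N$ such that every principal submatrix of order at most $k$ with indices greater than $N$ has spectrum in $[-\epsilon,1+\epsilon]$. Then $T\equiv C$ for a self-adjoint $C\in\mathcal L$ with $0\le C\le I$.*

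*Proof* *Step 1: Thresholding.* The hypothesis with $k=2$ shows that the entries of $T$ are bounded. Let $T_m$ be obtained by applying
$$\phi_m(t)=\operatorname{sgn}(t)\max(|t|-1/m,0)$$
to each entry. Choose $N$ for $k=4m^2+2$ and $\epsilon=1$. The rows of the corresponding submatrices have Euclidean norm at most $2$. Hence a row $i>N$ of $T_m$ has at most $4m^2$ nonzero off-diagonal entries in the columns $j>N$. The first $N$ rows of $T_m$ are finitely supported. Consequently all rows have at most $d_m$ nonzero entries for some $d_m$, and $T_m\in\mathcal L$ by the Schur test. By functional calculus define
$$C_m=f(T_m),\qquad f(t)=\min(1,\max(0,t)).$$
Then $0\le C_m\le I$.

*Step 2: Limits along ultrafilters.* We show that for every free ultrafilter $\omega$ on $\mathbb N^2$,

$$\lim_{m\to\infty}\ \lim_{(i,j)\to\omega}\,(C_m-T)_{ij}=0. \tag{3}$$

A map $\mathbb N^2\to\mathbb N$ is either constant on a set in $\omega$ or tends to infinity along $\omega$. Let $\Lambda$ be the set of maps of the second kind, two maps being identified if they agree on a set in $\omega$. If one coordinate map is of the first kind, the other is of the second, and the inner limit in (3) vanishes because rows tend to zero. So assume that both coordinate maps lie in $\Lambda$.

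For a matrix $M$ with bounded entries put
$$\widehat M_{pq}=\lim_{\nu\to\omega}M_{p(\nu)q(\nu)},\qquad p,q\in\Lambda.$$
Every finite principal submatrix of $\widehat M$ is a limit of principal submatrices of $M$ of the same order, with indices tending to infinity. Thus $\|\widehat M\|\le\|M\|$ on $\ell^2(\Lambda)$ for $M\in\mathcal L$. By the hypothesis, $\widehat T$ is also a bounded operator, and $0\le\widehat T\le I$.

Next we check that

$$\widehat{T_mM}=\widehat{T_m}\,\widehat M\qquad\text{for }M\in\mathcal L. \tag{4}$$

Fix $p,q\in\Lambda$. For each $\nu$ choose distinct indices $r_1(\nu),\dots,r_{d_m}(\nu)$ that include the support of row $p(\nu)$ of $T_m$. Then
$$(T_mM)_{p(\nu)q(\nu)}=\sum_{l=1}^{d_m}(T_m)_{p(\nu)r_l(\nu)}M_{r_l(\nu)q(\nu)}.$$
A map $r_l$ of the first kind contributes zero in the limit, since the columns of $T_m$ are finitely supported. The other $r_l$ are distinct elements of $\Lambda$. Since $\omega$ is an ultrafilter, they include every $r\in\Lambda$ with $(\widehat{T_m})_{pr}\neq0$. This proves (4). Polynomial approximation of $f$ on $[-\|T_m\|,\|T_m\|]$ now gives
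$$\widehat{C_m}=f(\widehat{T_m}).$$

The entries of $\widehat{T_m}$ are $\phi_m(\widehat T_{pq})$, and the columns of $\widehat T$ are square summable. By dominated convergence, $\widehat{T_m}\xi\to\widehat T\xi$ for every finitely supported $\xi$. The norms $\|\widehat{T_m}\|$ need not be bounded. However, convergence of self-adjoint operators on a common core implies strong resolvent convergence, and hence strong convergence of every bounded continuous function of them [12, Theorems VIII.25(a), VIII.20(b)]. Applied to the complexifications, this gives
$$\widehat{C_m}=f(\widehat{T_m})\to f(\widehat T)=\widehat T\quad\text{strongly}.$$
The entry indexed by the two coordinate maps yields (3).

*Step 3: Convex combinations.* The free ultrafilters on $\mathbb N^2$ form a compact space $\Omega$. A matrix $M$ with bounded entries defines the continuous function $\omega\mapsto\lim_\omega M_{ij}$ on $\Omega$, whose maximum norm is $\limsup_{i+j\to\infty}|M_{ij}|$. The functions defined by $C_m-T$ are uniformly bounded and tend to zero pointwise by (3). By the Riesz representation theorem and dominated convergence, they tend to zero weakly in $C(\Omega)$. Mazur's lemma provides convex combinations $D_n$ of the $C_m$ with
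$$0\le D_n\le I,\qquad \limsup_{i+j\to\infty}|(D_n-T)_{ij}|<1/n.$$

*Step 4: Patching.* Choose integers $0=N_0<N_1<\cdots$ such that, for every $s\ge1$,

$$|(D_n-T)_{ij}|<1/n\quad\text{if } n\le s+1 \text{ and } i,j>N_s, \tag{5}$$

$$|T_{ij}|<1/s\quad\text{if } i\le N_s \text{ and } j>N_{s+1}. \tag{6}$$

Define $s(i)$ by $N_{s(i)-1}<i\le N_{s(i)}$. Let $\chi(t)=\cos(\pi t/2)$ for $|t|\le1$ and $\chi(t)=0$ otherwise. Put $\chi_n(i)=\chi(\sqrt{s(i)}-n)$ for $n\geq1$. For each $i$ at most two of these numbers are nonzero, and their squares sum to one. With $X_n=\operatorname{diag}(\chi_n)$, the formula
$$(Cx,y)=\sum_n(D_nX_nx,X_ny)$$
therefore defines an operator with $0\le C\le I$. Writing $\kappa_{ij}=\sum_n\chi_n(i)\chi_n(j)\in[0,1]$, we have
$$(C-T)_{ij}=\sum_n\chi_n(i)\chi_n(j)(D_n-T)_{ij}-(1-\kappa_{ij})T_{ij}.$$

Let $i\le j$ and $s=s(i)\ge2$. Only indices with $\sqrt s-1<n\le s$ contribute to the sum, so by (5) its modulus is at most $1/(\sqrt s-1)$. If $s(j)\ge s+2$, the last term has modulus at most $1/s$ by (6). Otherwise $\sqrt{s(j)}-\sqrt s\le1/(2\sqrt s)$, and
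$$1-\kappa_{ij}=\frac12\sum_n(\chi_n(i)-\chi_n(j))^2\le\frac{\pi^2}{8s}.$$
Hence $(C-T)_{ij}\to0$ as $\min(i,j)\to\infty$. Since each row of $C-T$ tends to zero, $C-T$ is a ghost. □

*Proof of Theorem 2.1* If $\|B-A\|<\gamma(A)$, then $\gamma(B)>0$ and $B$ is solvable by Lemma 2.1. Thus $r(A)\ge\gamma(A)$.

For the converse fix $k$ and $\delta>0$. Choose inductively $k$-sparse unit vectors $z_n$ with disjoint supports such that
$$|Az_n|^2\le\gamma_k(A)^2+\delta2^{-n},\qquad |(Az_m,Az_n)|\le\delta2^{-m-n}\quad(m<n).$$
The second inequality holds as soon as the support of $z_n$ lies far enough out. Let $P$ be the orthogonal projection onto the closed span of the $z_n$. The Schur test for the Gram matrix of $\{Az_n\}$ gives $\|AP\|^2\le\gamma_k(A)^2+\delta$. Take a dense sequence $\{y_n\}$ in the unit sphere and put
$$B=A(I-P)+\delta\sum_n2^{-n}(\cdot,z_n)y_n.$$
Since $Bz_n=\delta2^{-n}y_n$, the set $\Sigma_k(B)$ is dense. It is a countable union of finite-dimensional spaces, so it differs from $\ell^2$ by Baire's theorem. By Lemma 2.2, $B$ is not solvable. As
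$$\|B-A\|\le(\gamma_k(A)^2+\delta)^{1/2}+\delta,$$
we obtain $r(A)\le\gamma(A)$.

If $\gamma_k(A)=0$, then $\sum|Az_n|^2<\infty$, and $B-A$ is compact. If all $\gamma_k(A)$ are positive, then by (1) so are all $\gamma_k(A+K)$ for compact $K$, and Lemma 2.1 applies. This proves the last assertion.

Finally, $A^*A\equiv C\ge\alpha^2I$ implies $\gamma(A)\ge\alpha$ by (1), applied to $A$ and $C^{1/2}$. Conversely, the matrix
$$T=\frac{A^*A-\gamma(A)^2I}{1+\|A\|^2}$$
satisfies the hypotheses of Lemma 2.3. So $T\equiv C'\ge0$, and
$$A^*A\equiv\gamma(A)^2I+(1+\|A\|^2)C'.$$
The maximum is therefore attained at $\alpha=\gamma(A)$. □

The set of operators satisfying (F) is not dense in $\mathcal L$, because the surjections with infinite-dimensional nullspace form a nonempty open set. Stable existence behaves differently.

**Corollary 2.1** *For every $A\in\mathcal L$ there is an isometry $W$ such that $r(A+\epsilon W)^2=r(A)^2+\epsilon^2$ for all $\epsilon>0$. In particular, the solvable operators contain an open dense subset of $\mathcal L$.*

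*Proof* We first note that for $L\in\mathcal L$ and any orthonormal sequence $\{u_n\}$,

$$\operatorname{span}\{u_n\}\ \text{ contains an orthonormal sequence } \{w_j\} \text{ with } |Lw_j|_\infty\le2^{-j}. \tag{7}$$

Indeed, $Lu_n\rightharpoonup0$ and each $Lu_n$ lies in $c_0$. Given $m$, we can thus choose arbitrarily large $n_1<\dots<n_m$ and disjoint intervals $I_1,\dots,I_m$ such that the entries of $Lu_{n_l}$ outside $I_l$ have modulus at most $1/m$. The unit vector $w=m^{-1/2}\sum_lu_{n_l}$ satisfies $|Lw|_\infty\le(\|L\|+1)/\sqrt m$. Repeating this with disjoint groups of indices gives (7).

Apply (7) with $L=A^*$ and put $We_j=w_j$. Then $A^*W$ is a ghost, so
$$(A+\epsilon W)^*(A+\epsilon W)\equiv A^*A+\epsilon^2I.$$
The formula follows from (1) and Theorem 2.1. The set $\{r>0\}$ is open since $r$ is a distance function. □

We turn to the choice of basis. Let $\mathcal O$ be the orthogonal group of $\ell^2$. Counting coefficients in the basis $\{Ue_j\}$, $U\in\mathcal O$, amounts to replacing $A$ by $AU$.

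**Theorem 2.2** (Choice of basis) *Let $A\in\mathcal L$.*

(i) *$AU$ is solvable for every $U\in\mathcal O$ if and only if (F) holds or $\operatorname{rank}A\le1$. In all other cases $AU$ is not solvable for any $U$ in a dense $G_\delta$ subset of $\mathcal O$ in the strong operator topology.*

(ii) *$\{r(AU):U\in\mathcal O\}=[m_e(A),\|A\|_e]$. If $A$ is not compact, then $r(AU)>0$ on a subset of $\mathcal O$ which is open and dense in the norm topology.*

(iii) *$AU$ is solvable for at least one $U\in\mathcal O$.*

*Proof* (i) Condition (F) passes to $AU$, and gives solvability by (2) and Lemma 2.1. If the rank is at most one, either zero or a $1$-sparse least squares solution is a minimizer.

Now let $m_e(A)=0$ and $\operatorname{rank}A\ge2$. Let $\mathcal D$ be the set of $U$ for which $\Sigma_1(AU)$ is dense in $Z=\overline{R(A)}$. Countably many lines cannot cover $Z$, so $AU$ is not solvable for $U\in\mathcal D$, by Lemma 2.2. The condition that $\Sigma_1(AU)$ meet a given open set is strongly open in $U$. Thus $\mathcal D$ is a $G_\delta$ set.

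To prove that it is dense, fix $U_0\in\mathcal O$, $N$ and $\delta>0$. Let $\{v_n\}$ be dense in the unit sphere, and put $\epsilon_n=\delta2^{-n}$. Since $m_e(A)=0$, there is an orthonormal sequence $\{z_n\}$, orthogonal to $U_0e_1,\dots,U_0e_N$, with $Az_n\to0$. As $z_n\rightharpoonup0$, we may pass to a subsequence for which
$$|Az_n|+\sum_m\epsilon_m|(v_m,z_n)|\le\epsilon_n/n.$$
The operator
$$J=\sum_m\epsilon_m\big[(\cdot,z_m)v_m-(\cdot,v_m)z_m\big]$$
is skew-adjoint, $\|J\|\le2\delta$, and $\epsilon_n^{-1}Jz_n-v_n\to0$. Its Cayley transform $Q=I+2(I-J)^{-1}J$ belongs to $\mathcal O$ and satisfies $\|Q-I\|\le4\delta$. Moreover,
$$\epsilon_n^{-1}AQz_n-2A(I-J)^{-1}v_n\to0.$$
Since $(I-J)^{-1}$ is onto, the lines through the vectors $AQz_n$ are dense in $Z$. Choose $U_1\in\mathcal O$ whose first $N$ columns are those of $U_0$ and whose columns include all $z_n$. Then $QU_1\in\mathcal D$, and $|QU_1e_j-U_0e_j|\le4\delta$ for $j\le N$.

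(ii) The inclusion "$\subset$" follows from (2). Let $\lambda$ belong to the essential spectrum of $T=A^*A$, and take orthonormal $u_n$ with $|(T-\lambda)u_n|\le2^{-n}$. Apply (7) with $L=I$, and let $P$ be the orthogonal projection onto the closed span $E$ of the $w_j$. Then $(T-\lambda)P$ is compact, and dominated convergence gives
$$|Pe_i|^2=\sum_j(w_j,e_i)^2\to0.$$
In particular $E^\perp$ is infinite-dimensional. Let $V$ map $E^\perp$ isometrically onto $E$ and vanish on $E$. Then $(V-V^*)^2=-I$, so
$$U_\theta=\cos\theta\,I+\sin\theta\,(V-V^*)\in\mathcal O.$$

Since $V^*=V^*P$, we have $|V^*e_j|\to0$. Thus $MV^*$ and $VM$ are ghosts for every $M\in\mathcal L$. Furthermore $TV-\lambda V=(T-\lambda)PV$ is compact. It follows that $TV\equiv0$ and $V^*TV\equiv\lambda(I-P)\equiv\lambda I$. Expanding the product, we find
$$U_\theta^*TU_\theta\equiv\cos^2\theta\,T+\lambda\sin^2\theta\,I.$$
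By (1) and Theorem 2.1,
$$r(AU_\theta)^2=\cos^2\theta\,r(A)^2+\lambda\sin^2\theta.$$
The choices $\lambda=m_e(A)^2$ and $\lambda=\|A\|_e^2$ give the whole interval. For density, apply the formula to $AU_0$ in place of $A$, with $\lambda=\|A\|_e^2>0$ and small $\theta$. Openness follows from the continuity of $r$.

(iii) Decompose $\ell^2$ into an orthogonal sum of cyclic subspaces of $T$. In each of them orthonormalize $x,Tx,T^2x,\dots$ for a cyclic vector $x$. In the resulting basis $T$ is a direct sum of tridiagonal matrices, so Lemma 2.1(b) applies. □

**Remark 2.1** (a) Condition (iiia) of [1, Theorem 2.1] requires that $x_n/|x_n|$ converge strongly whenever it converges weakly, $|x_n|\to\infty$, and $G(x_n)$ is bounded above. For (P) this is equivalent to $\gamma_k(A)>0$ for all $k$. If $\gamma_k(A)=0$, slowly growing multiples of the vectors $z_n$ in the proof of Theorem 2.1 violate it. Conversely, the difference between $x_n/|x_n|$ and its weak limit is a weakly null sequence of bounded sparsity whose image tends to zero, so it tends to zero if all $\gamma_k(A)>0$. Thus (iiia) holds exactly when solvability survives all compact perturbations.

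(b) Lemma 2.3 has a finite-dimensional consequence. *For every $\epsilon>0$ there is $k$ such that a real symmetric matrix of any size, whose principal submatrices of order at most $k$ have spectrum in $[0,1]$, is entrywise within $\epsilon$ of a symmetric matrix with spectrum in $[0,1]$.* Otherwise, take a counterexample $S_k$ for each $k$, apply the lemma to $\bigoplus_kS_k$, and compress $C$ to a distant block. For comparison, approximating locally positive semidefinite matrices by positive semidefinite ones in the relative Frobenius norm requires $k$ proportional to the dimension [13].

(c) Suppose that $T\in\mathcal L$ has columns which are uniformly approximable in $\ell^2$ by vectors of bounded sparsity. On the algebra of such operators considered in [10, Sect. 3], the passage to limit matrices is a $*$-homomorphism, and Lemma 2.3 follows at once with $C=f(T)$. This argument is not available for general Gram matrices. In Example 2.1 below, $T=A^*A\equiv I$ but $T^2=2T\equiv2I$.

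In the examples, index sets are enumerated and data spaces are identified with $\ell^2$. We denote by $\{h_j\}$ the Haar basis of $L^2(0,1)$ in its natural order and by $\{\varphi_n\}$ the real trigonometric basis. Since $\|h_j\|_{L^1}\le(2/j)^{1/2}$, we have

$$|(h_j,\varphi_n)|\le2j^{-1/2}. \tag{8}$$

**Example 2.1** (Union of two bases) Let
$$A(x,y)=\sum_jx_jh_j+\sum_ny_n\varphi_n.$$
The nullspace is infinite-dimensional, so (F) fails. By (8) and Bessel's inequality, $A^*A\equiv I$. Hence $r(A)=1$. Every operator at distance less than $1$ from $A$ is solvable, and this bound cannot be increased.

**Example 2.2** (Random undersampling) Let $\delta_n\in\{0,1\}$ be independent with mean $p\in\,]0,1[$, and let
$$(Ax)_n=\delta_n\Big(\sum_jx_jh_j,\varphi_n\Big).$$
Almost surely (F) fails. The Gram matrix has entries
$$T_{ij}=\sum_n\delta_n(h_i,\varphi_n)(h_j,\varphi_n)$$
and expectation $pI$. By (8) we have $\sum_n(h_i,\varphi_n)^2(h_j,\varphi_n)^2\le4/j$, and Hoeffding's inequality gives
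$$\mathbb P\big(|(T-pI)_{ij}|\ge t\big)\le2e^{-jt^2/2}.$$
This is summable over $i\le j$. By the Borel–Cantelli lemma $T\equiv pI$, and therefore $r(A)=\sqrt p$ almost surely.

If instead exactly the even frequencies are kept, then $r(A)=0$. Indeed, for each Haar function $h$ supported in $[0,\frac12]$, the function $h-h(\cdot-\frac12)$ yields a $2$-sparse element of the nullspace.

**Example 2.3** (Deconvolution) Let $A\ne0$ be a convolution operator on $\ell^2(\mathbb Z)$ with bounded symbol $\sigma$. By translation invariance, $\gamma(A)$ is the infimum of $|Ax|$ over all finitely supported unit vectors. Hence
$$r(A)=\operatorname{ess\,inf}|\sigma|.$$
On the other hand, every $\gamma_k(A)$ is positive. Otherwise there are $k$-sparse unit vectors with $Ax_n\to0$, which we translate so that the entry at $0$ has modulus at least $k^{-1/2}$. A weak accumulation point is a nonzero finitely supported element of $N(A)$. Its Fourier transform has finitely many zeros, which forces $\sigma=0$. Thus, if $\operatorname{ess\,inf}|\sigma|=0$, all compact perturbations of $A$ are solvable, although arbitrarily small noncompact perturbations destroy solvability.

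## 3 Conclusions

The operators on $\ell^2$ for which $\ell^0$ minimization remains solvable under all changes of orthonormal basis, under all small perturbations, or under all compact perturbations have been characterized, and the radius of existence has been computed. We have not characterized solvability of a single operator without a stability requirement. For instance, compact diagonal operators are solvable by Lemma 2.1(b), although $\gamma_1=0$. The proof of Lemma 2.3 gives no explicit dependence of $k$ on $\epsilon$ in Remark 2.1(b), and it would be of interest to determine it.
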